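# Sparse Identification With Sliding Regressors: The Exact ℓ₁ Threshold and Its Departure From the Gaussian Curve

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularizing least squares with the ℓ₁-norm allows a sparse filter to be identified from a window shorter than the filter. The shortest sufficient window is known exactly for independent Gaussian regressors. The regressors of an adaptive filter, however, slide along one input sequence and form a Toeplitz matrix. This paper determines the sharp threshold for exact recovery with sliding regressors, for any i.i.d. input with finite moments and filters with random support and signs. The threshold is given by a variational formula in the leverage scores of weighted least squares. It agrees to first order with the Donoho–Tanner curve for very sparse filters and is never more favorable. It is strictly less favorable at all sufficiently small window-to-filter ratios, so Gaussian universality fails for Toeplitz matrices. The analysis rests on a formula for separable convex programs over structured subspaces, which also yields the limiting mean-square error of the ridge-regularized Lasso in noise.**

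***Index Terms*—Adaptive filtering, basis pursuit, Lasso, phase transition, Toeplitz matrices, universality.**

## I. Introduction

Echo paths and multipath channels often have long impulse responses with few significant taps. The time-weighted Lasso of Angelosante, Bazerque, and Giannakis [2] exploits this by placing an ℓ₁ penalty on the recursive least-squares (RLS) cost. Its tracking advantage comes from operating with a window of $M$ samples shorter than the filter length $P$. The basic design question is therefore how short the window can be.

For independent Gaussian regressors, the answer is the Donoho–Tanner curve [1], [8]. The same curve has been observed for many ensembles [9] and proved for independent non-Gaussian entries [4], [19]. Universality of regularized regression has been established for certain nearly deterministic matrices [11]. Recently, recovery at linear sparsity was obtained for subsampled unitary matrices [7]. The Gaussian threshold itself was derived from a projection criterion that covers subsampled Fourier and Hadamard transforms [20].

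In system identification, successive regressors are shifts of one another, and the $M\times P$ regression matrix contains only $M+P-1$ random variables. The available guarantees for $P_1$ nonzero taps lose at least logarithmic factors [13], [14], [21]. For instance, [14] requires $M\gtrsim P_1\log^2P_1\log^2P$, and the improvement in [17] concerns randomly selected samples rather than a window. Experiments indicate performance similar to that of independent regressors [25].

The present paper establishes three results for sliding regressors.

i) The optimal value of a general separable convex program converges to that of a scalar problem whose parameters vary along the delay line (Proposition 1).

ii) Exact recovery has a sharp threshold at linear sparsity, determined by least-squares leverage scores (Proposition 2).

iii) This threshold is strictly worse than the Gaussian one for all sufficiently small $M/P$, because taps near the ends of the delay line have lower leverage (Proposition 3).

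Several ingredients have precedents. Proposition 1 plays the role that Gaussian min-max comparison [24] plays for independent regressors. Its proof uses a divergence-free iteration of the type in [16], whose universality for sign-randomized matrices was studied in [10]. Coordinate-dependent mean-field parameters appear in [18], and Lemma 4 is related to freeness over the diagonal [3]. Here the iteration is not required to converge. Its iterates are averaged, and the matching lower bound follows by running it in the orthogonal complement.

Section II states the problem and Section III gives the scalar formula. Section IV derives the threshold, which Section V compares with the Gaussian curve. Section VI concludes, and the longer proofs are in the appendices.

*Notation.* $\|\mathbf A\|_F$ and $\|\mathbf A\|_4$ are entrywise norms. A sequence of matrices is *bounded* if its operator norms are. Unmarked integrals are over $t\in[0,1]$. Constants $C$ do not depend on the dimension. The scalars $g$ and $\xi$ are independent standard Gaussians.

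## II. Preliminaries and Problem Statement

Consider a window of observations

$$y_n=\mathbf h_n^T\mathbf x_o+v_n,\qquad \mathbf h_n:=P^{-1/2}[h(n),\ldots,h(n-P+1)]^T,\qquad n=1,\ldots,M. \tag{1}$$

Let $\mathbf H$ have rows $\mathbf h_n^T$, and let $P\to\infty$ with $M/P\to\delta\in(0,1)$. The following conditions will be used.

**(r1)** The inputs $h(n)$ are i.i.d. from a fixed law with zero mean, unit variance, and finite moments of all orders.

**(r2)** Independently of the input and of one another, the taps are zero, positive, or negative with probabilities $1-\rho$, $\rho/2$, and $\rho/2$. Their magnitudes are arbitrary.

The finite-window Lasso, with the quadratic regularizer of RLS retained, is

$$\hat{\mathbf x}:=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf H\mathbf x\|_2^2+\lambda\|\mathbf x\|_1+\gamma\|\mathbf x\|_2^2. \tag{2}$$

Its noiseless form, with $\gamma=0$ and $\lambda\downarrow0$, is basis pursuit:

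$$\min\|\mathbf x\|_1\quad\text{subject to}\quad\mathbf H\mathbf x=\mathbf H\mathbf x_o. \tag{3}$$

For independent Gaussian regressors, (3) has its transition at [1]

$$\delta_G(\rho):=\min_{\tau\ge0}\psi_\rho(\tau),\qquad \psi_\rho(\tau):=\rho(1+\tau^2)+(1-\rho)\mathrm E(|g|-\tau)_+^2. \tag{4}$$

Let $\rho_G$ be the inverse of $\delta_G$. The goal is to find its counterpart for (1).

A sequence of vectors $\mathbf v\in\mathbb R^d$ has *profile* $\phi$ if the functions $t\mapsto v(\lceil td\rceil)$ converge to $\phi$ in $L^2[0,1]$. The profile of a matrix sequence is that of its diagonal. A sequence of $d\times d$ matrices is *flat* if it is bounded and $\|\mathbf A\|_4^4=o(d)$.

Given subspaces $\mathcal V\subset\mathbb R^d$ with orthogonal projections $\boldsymbol\Pi$, let $\mathcal A$ be the algebra generated by $\boldsymbol\Pi$ and all bounded diagonal sequences that have profiles. Call $\mathcal V$ *regular* if every member of $\mathcal A$ has a profile and a flat off-diagonal part. Then $\mathcal V^\perp$ is regular too.

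A *weight* is a positive measurable function $w$ on $[0,1]$, bounded above and away from zero. Let $\mathbf W$ be the diagonal matrix of its averages over $d$ equal cells, and set

$$\mathbf G_w:=\boldsymbol\Pi(\boldsymbol\Pi\mathbf W\boldsymbol\Pi+\mathbf I-\boldsymbol\Pi)^{-1}\boldsymbol\Pi,\qquad \ell_w:=\text{profile of }\mathbf W\mathbf G_w. \tag{5}$$

For regular $\mathcal V$, this *leverage profile* exists by a Neumann series. It is the profile of the projection onto $\mathbf W^{1/2}\mathcal V$, so $0\le\ell_w\le1$ and $\int\ell_w=\lim\dim\mathcal V/d$.

For the row space of $\mathbf H$, one has $\mathbf G_w=\mathbf H^T(\mathbf H\mathbf W\mathbf H^T)^\dagger\mathbf H$. Thus $1-\ell_w(t)$ is the relative mean-square error at tap $tP$ of the best linear estimator, given noiseless data and uncorrelated taps with variance profile $w$.

**Lemma 1.** *Under (r1), every subsequence of dimensions has a further subsequence along which, almost surely, the row space of $\mathbf H$ and its graph $\{(\mathbf z,\mathbf H\mathbf z)\}$ are regular. Their leverage profiles depend only on $\delta$ and $w$. For the row space, $\int\ell_w=\delta$.*

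The proof is in Appendix A. When proving convergence in probability, Lemma 1 permits treating $\mathbf H$ as deterministic and these spaces as regular.

One inequality will recur. If the columns of $\mathbf L$ lie in $\mathcal V$ and $\boldsymbol\Delta$ is diagonal, then

$$0\le\|\mathbf W^{1/2}(\mathbf L-\mathbf G_w\boldsymbol\Delta)\|_F^2=\operatorname{tr}(\mathbf W\mathbf L\mathbf L^T)-2\operatorname{tr}(\boldsymbol\Delta\mathbf L)+\operatorname{tr}(\boldsymbol\Delta^2\mathbf G_w).$$

Suppose that $\mathbf L$ and $\mathbf L\mathbf L^T$ have profiles $m_L$ and $q_L$. Taking limits and optimizing the profile of $\boldsymbol\Delta$ gives

$$\int w\,m_L^2/\ell_w\le\int w\,q_L. \tag{6}$$

Here and below, $0/0=0\cdot\infty=0$.

## III. Asymptotic Performance of Convex Estimators

### A. A Scalar Formula

Let $\mathcal O$ be the Hilbert space of functions $U=U_t(g,\xi)$ that are odd in $(g,\xi)$ and satisfy $\int\mathrm EU_t^2<\infty$. Write

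$$a(t):=\mathrm E[gU_t],\qquad q(t):=\mathrm EU_t^2.$$

Let $\mathcal K_{\mathcal V}$ consist of those $U\in\mathcal O$ for which $a\ge0$ and

$$\int w\,(q-a^2)\Big(\frac1{\ell_w}-1\Big)\le\int w\,a^2\qquad\text{for every weight }w. \tag{7}$$

Consider costs $f_t(u;\xi)$ that are convex in $u$, piecewise constant in $t$, and continuous at $(u,\xi)$ for all $u$ and almost all $\xi$. Assume that

$$f_t(-u;-\xi)=f_t(u;\xi),\qquad u^2/C-C(1+\xi^2)\le f_t(u;\xi)\le C(1+u^2+\xi^2). \tag{8}$$

**Proposition 1.** *Let $\mathcal V$ be regular, let $\xi_1,\ldots,\xi_d$ be independent standard Gaussians, and let $t_j=j/d+o(1)$ uniformly in $j$. Then $\mathcal K_{\mathcal V}$ is a closed convex cone, and in probability*

$$\frac1d\min_{\mathbf u\in\mathcal V}\sum_{j=1}^df_{t_j}(u_j;\xi_j)\ \longrightarrow\ \min_{U\in\mathcal K_{\mathcal V}}\int\mathrm Ef_t(U_t;\xi)\,dt. \tag{9}$$

The proof is in Appendix B. The subspace enters the limit only through its least-squares leverage profiles.

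### B. The Lasso in Noise

Let $x_o(p)=X(\xi_p)$ with $X$ bounded, odd, and monotone, and let $v_n=\sigma\xi_{P+n}$, independently of the input. Take $\mathcal V$ to be the graph of $\mathbf H$, put $t_0:=1/(1+\delta)$, and set

$$f_t(u;\xi):=\begin{cases}\lambda|X(\xi)+u|+\gamma(X(\xi)+u)^2,&t<t_0,\\ \tfrac12(\sigma\xi-u)^2,&t\ge t_0.\end{cases}$$

**Corollary 1.** *Under (r1), for $\lambda\ge0$ and $\gamma>0$, the estimator (2) satisfies*

$$P^{-1}\|\hat{\mathbf x}-\mathbf x_o\|_2^2\to(1+\delta)\int_0^{t_0}\mathrm E(U_t^\star)^2\,dt$$

*in probability, where $U^\star$ is the unique minimizer in (9).*

*Proof:* Add $\theta u^2$ to $f_t$ for $t<t_0$, with $|\theta|<\gamma$. Both sides of (9) are concave in $\theta$. By strong convexity their minimizers are continuous in $\theta$. Their derivatives at zero are therefore $\|\hat{\mathbf x}-\mathbf x_o\|_2^2/(P+M)$ and $\int_0^{t_0}\mathrm E(U_t^\star)^2dt$. Derivatives of converging concave functions converge wherever the limit is differentiable. ∎

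## IV. Exact Recovery

### A. The Threshold

In this section and the next, $\mathcal V$ is the row space of $\mathbf H$. For $\tau\in[0,\infty]$, let $\phi_\tau(g):=\operatorname{sgn}(g)\min(|g|/\tau,1)$. Call $\rho\in(0,1)$ *feasible* if there is a measurable function $\tau(t)$ such that (7) holds with

$$a(t)=(1-\rho)\mathrm E[g\phi_{\tau(t)}(g)],\qquad q(t)=\rho+(1-\rho)\mathrm E\phi_{\tau(t)}(g)^2. \tag{10}$$

Define

$$\rho_T(\delta):=\sup\{\rho:\rho\text{ is feasible}\}. \tag{11}$$

**Proposition 2.** *Assume (r1) and (r2). If $\rho<\rho_T(\delta)$, then $\mathbf x_o$ is the unique solution of (3) with probability tending to one. If $\rho>\rho_T(\delta)$, then with probability tending to one it is not a solution.*

### B. From Approximate Certificates to Exact Recovery

Let $\mathcal S$ be the support and $\boldsymbol\epsilon$ the sign vector, which vanishes outside $\mathcal S$. For $0<b\le1$, set

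$$\mathcal C_b:=\{\mathbf c:\ \mathbf c_{\mathcal S}=\boldsymbol\epsilon_{\mathcal S},\ \|\mathbf c_{\mathcal S^c}\|_\infty\le b\}.$$

The vector $\mathbf x_o$ solves (3) if and only if $\mathcal V$ meets $\mathcal C_1$. Proposition 1 can show only that the distance between these sets is $o(\sqrt P)$. The next lemma bridges this gap. Define

$$\mathcal Z:=\{\mathbf z\in\ker\mathbf H:\|\mathbf z\|_1\le1\},\qquad \Gamma_b(\mathcal S):=\mathrm E_\epsilon\sup_{\mathbf z\in\mathcal Z}\big[\boldsymbol\epsilon^T\mathbf z-b\|\mathbf z_{\mathcal S^c}\|_1\big],$$

where $\mathrm E_\epsilon$ averages over the signs only.

**Lemma 2.** *If $\operatorname{dist}(\mathcal V,\mathcal C_b)/\sqrt P\to0$ in probability, then $\mathrm E\,\Gamma_b(\mathcal S)\to0$.*

The proof uses Maurey's empirical method, as in [22]. A fourth-moment matrix condition also appears in [20].

*Proof:* Put $\mathbf A:=\mathbf I-(P/M)\mathbf H^T\mathbf H$ and $\Lambda:=P^{1/4}\max_p\|\mathbf A\mathbf e_p\|_4$, where $\mathbf e_p$ is a coordinate vector. For each lag $j$, the quantity $M\,A(p+j,p)$ is a difference of two partial sums of the martingale $\sum_i[h(i)h(i-j)-1_{j=0}]$, which has at most $2P$ terms. The Doob and Burkholder inequalities give $\mathrm E\max_pA(p+j,p)^4\le C/P^2$. Summing over lags gives $\mathrm E\Lambda^4\le C$.

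Now fix $\mathbf H$ and $\mathcal S$. For $\mathbf z\in\mathcal Z$, draw the vector $\operatorname{sgn}(z_p)\mathbf e_p$ with probability $|z_p|$, and zero with the remaining probability. Let $\mathbf z'$ average $k\le P$ independent draws. Since $\mathbf A\mathbf z=\mathbf z$,

$$\mathrm E\|\mathbf A\mathbf z'-\mathbf z\|_4^4\le C\Lambda^4/(Pk^2).$$

There are at most $(3eP/k)^k$ possible vectors $\mathbf z'$. Assign to each $\mathbf z$ one that meets this bound, and keep one representative of each resulting class. Since $\|\mathbf v\|_2\le\|\mathbf v\|_1^{1/3}\|\mathbf v\|_4^{2/3}$, the representatives form a Euclidean net $\mathcal Z_k\subset\mathcal Z$ of radius

$$r_k:=C\Lambda^{2/3}P^{-1/6}k^{-1/3}.$$

All points of $\mathcal Z$ also have norm at most $r_1$. Fix $\theta\in(0,1)$, and let $k$ be the largest power of two not exceeding $\theta P$. Chaining through $\mathcal Z_1,\mathcal Z_2,\mathcal Z_4,\ldots,\mathcal Z_k$ gives

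$$\mathrm E_\epsilon\max_{\mathbf z^\circ\in\mathcal Z_k}\boldsymbol\epsilon^T\mathbf z^\circ\le C\sum_{j=1,2,4,\ldots,k}r_j\sqrt{j\log(3eP/j)}\le C\Lambda^{2/3}\theta^{1/7}. \tag{12}$$

For $\mathbf z^\circ\in\mathcal Z_k$, define

$$Y(\mathbf z^\circ):=\sup\big\{\boldsymbol\epsilon^T(\mathbf z-\mathbf z^\circ)-b\|\mathbf z_{\mathcal S^c}\|_1:\ \mathbf z\in\mathcal Z,\ \|\mathbf z-\mathbf z^\circ\|_2\le r_k\big\}.$$

A convex $r_k$-Lipschitz function of independent signs is sub-Gaussian about its mean with scale $Cr_k$ [15]. Hence $\mathrm E_\epsilon\max_{\mathbf z^\circ}(Y-\mathrm E_\epsilon Y)$ also obeys the bound in (12).

Let $\mathbf r$ be the shortest vector in $\mathcal C_b-\mathcal V$, and choose $\mathbf c\in\mathcal C_b$ with $\mathbf c-\mathbf r\in\mathcal V$. For every $\mathbf z$ in the supremum,

$$\boldsymbol\epsilon^T\mathbf z-b\|\mathbf z_{\mathcal S^c}\|_1\le\mathbf c^T\mathbf z=\mathbf r^T\mathbf z\le\mathbf r^T\mathbf z^\circ+r_k\|\mathbf r\|_2.$$

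The vector $\mathbf r$ is odd in $\boldsymbol\epsilon$, so $\mathrm E_\epsilon Y(\mathbf z^\circ)\le r_k\mathrm E_\epsilon\|\mathbf r\|_2$. Altogether,

$$\Gamma_b(\mathcal S)\le C\Lambda^{2/3}\big(\theta^{1/7}+\theta^{-1/3}\mathrm E_\epsilon\|\mathbf r\|_2/\sqrt P\big).$$

Both $\Gamma_b$ and $\|\mathbf r\|_2/\sqrt P$ lie in $[0,1]$. Letting $P\to\infty$ and then $\theta\to0$ proves the lemma. ∎

### C. Proof of Proposition 2

Encode each tap by a Gaussian $\xi$. The tap is active, with sign $\operatorname{sgn}\xi$, when $|\xi|$ exceeds the appropriate quantile. Let $C_b(\xi)$ equal $\{\operatorname{sgn}\xi\}$ for an active tap and $[-b,b]$ otherwise. The cost $\operatorname{dist}^2(u,C_b(\xi))$ satisfies the hypotheses of Proposition 1.

*Failure.* Take $b=1$. If the limit in (9) is zero, some $U\in\mathcal K_{\mathcal V}$ takes values in $C_1(\xi)$. For a given $a(t)$, such a function has the smallest $q(t)$ when it equals a suitable $\phi_{\tau(t)}(g)$ on inactive taps. Reducing $q$ preserves (7), so $\rho$ is feasible. For $\rho>\rho_T$ the limit is therefore positive, and $\mathcal V\cap\mathcal C_1$ is empty with probability tending to one.

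*Success.* Choose $\rho<\rho_1<\rho_2$ with $\rho_2$ feasible. Let $\tau,a_2,q_2$ be the functions in (10) for $\rho_2$, and put $b:=\sqrt{\rho_1/\rho_2}<1$. At either density $\rho'\in\{\rho,\rho_1\}$, define

$$U_t:=\begin{cases}\operatorname{sgn}\xi&\text{on active taps},\\ b\,\dfrac{1-\rho_2}{1-\rho'}\,\phi_{\tau(t)}(g)&\text{otherwise}.\end{cases}$$

Then $U_t\in C_b(\xi)$, $a=ba_2$, and $q\le b^2q_2$, so $U\in\mathcal K_{\mathcal V}$. Proposition 1 and Lemma 2 give $\mathrm E\Gamma_b\to0$ at both densities.

Generate $\mathcal S$ from a support $\mathcal S_1$ of density $\rho_1$ by deleting each element independently with probability $\kappa:=1-\rho/\rho_1$. For $0<c\le\kappa/4$, let

$$\mathcal Z':=\{\mathbf z\in\mathcal Z:\|\mathbf z\|_1=1,\ \|\mathbf z_{\mathcal S_1^c}\|_1\le c\}.$$

This set is symmetric. If it is nonempty, symmetrization and the Rademacher contraction inequality [15] give, conditionally on $\mathbf H$ and $\mathcal S_1$,

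$$\mathrm E\sup_{\mathcal Z'}\Big|\|\mathbf z_{\mathcal S_1\setminus\mathcal S}\|_1-\kappa\|\mathbf z_{\mathcal S_1}\|_1\Big|\le4\,\mathrm E\sup_{\mathcal Z'}\sum_{p\in\mathcal S_1}\epsilon'_pz_p\le4\big(\Gamma_b(\mathcal S_1)+c\big),$$

where the $\epsilon'_p$ are independent signs.

A null vector with $\|\mathbf z\|_1=1$ and $\|\mathbf z_{\mathcal S^c}\|_1\le c$ belongs to $\mathcal Z'$ and makes the first supremum at least $\kappa/2$. By Markov's inequality, no such vector exists with probability at least $1-8c/\kappa-o(1)$. On that event, every null vector of unit ℓ₁-norm satisfies

$$\boldsymbol\epsilon^T\mathbf z-\|\mathbf z_{\mathcal S^c}\|_1\le\sup_{\mathbf z'\in\mathcal Z}\big[\boldsymbol\epsilon^T\mathbf z'-b\|\mathbf z'_{\mathcal S^c}\|_1\big]-(1-b)c.$$

The supremum tends to zero in probability. When the right-hand side is negative, $\|\mathbf x_o-\mathbf z\|_1>\|\mathbf x_o\|_1$ for all nonzero null vectors. Letting $c\to0$ completes the proof. ∎

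## V. (Non)Universality of the Gaussian Curve

Write $\ell$ for the leverage profile with $w\equiv1$.

**Lemma 3.** *As $\delta\to0$,*

$$\frac1\delta\int_\delta^{2\delta}\ell(t)\,dt-\frac1\delta\int_0^\delta\ell(t)\,dt=\frac{\delta^3}6+O(\delta^4).$$

Thus the first $M$ taps have less leverage than the next $M$. The proof is in Appendix A.

**Proposition 3.** *For every $\delta\in(0,1)$,*

$$\rho_G\Big(\frac\delta{1+\delta}\Big)\le\rho_T(\delta)\le\rho_G(\delta). \tag{13}$$

*Equality holds on the right if and only if $\ell=\delta$ almost everywhere. In particular, there is $\delta_0>0$ such that $\rho_T(\delta)<\rho_G(\delta)$ for all $\delta<\delta_0$.*

*Proof:* For the functions in (10), put $c:=1-a^2/q$. Then (7) reads

$$\int w\,cq/\ell_w\le\int w\,q. \tag{14}$$

Let $U_t\in C_1(\xi)$ be the associated variable. Since $\psi_\rho(\tau)=\mathrm E\operatorname{dist}^2(g,\tau C_1(\xi))$,

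$$c=\min_{\alpha}\mathrm E(g-\alpha U_t)^2\ge\psi_\rho(a/q)\ge\delta_G(\rho). \tag{15}$$

Equality holds throughout when $\tau(t)$ is the minimizer in (4).

For that constant choice, (14) becomes $\delta_G(\rho)\int w/\ell_w\le\int w$. Apply (6) to $\mathbf L=\mathbf H^T\mathbf H$, for which $m_L=\delta$ and $q_L=\delta+\delta^2$ (Appendix A-D). It shows that $\rho$ is feasible whenever $\delta_G(\rho)\le\delta/(1+\delta)$. If $\ell=\delta$, the choice $\mathbf L=\boldsymbol\Pi$ gives feasibility whenever $\delta_G(\rho)\le\delta$.

Conversely, let $\rho$ be feasible. The function $w=c/q$ is a weight, because $\rho\le q\le1$ and $\delta_G(\rho)\le c\le1$. The Cauchy–Schwarz inequality and (14) give

$$\Big(\int c\Big)^2\le\int\ell_w\int c^2/\ell_w\le\delta\int c.$$

Hence $\delta_G(\rho)\le\int c\le\delta$, which proves (13).

Now suppose that feasible densities $\rho_i$ tend to $\rho_G(\delta)$. Since $c_i\ge\delta_G(\rho_i)$ and $\int c_i\le\delta$, a subsequence has $c_i\to\delta$ almost everywhere. By (15) and strict convexity, $a_i/q_i$ tends to the unique minimizer $\tau^\star>0$ of $\psi_{\rho_G(\delta)}$. Therefore $q_i=(1-c_i)/(a_i/q_i)^2$ tends to a positive constant.

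Taking $w=1$ in (14) and applying Fatou's lemma gives $\delta\int1/\ell\le1$. Since $\int\ell=\delta$, Jensen's inequality forces $\ell=\delta$ almost everywhere. Lemma 3 excludes this for small $\delta$. ∎

**Remark 1.** For $\delta<\delta_0$, there is an interval of densities at which independent Gaussian regressors give exact recovery while sliding regressors fail, even with Gaussian input. The gap is small. Since $\delta_G(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$ [8], (13) shows that the critical window is still $(2+o(1))P_1\log(P/P_1)$ in that limit. This is consistent with the similar behavior reported in experiments.

## VI. Concluding Summary

The shortest window for exact ℓ₁ identification with sliding regressors was characterized through the leverage profiles of weighted least squares. The threshold does not depend on the law of the i.i.d. input. It differs from the threshold for independent regressors because leverage is uneven along the delay line.

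The threshold formula holds for every $\delta\in(0,1)$, whereas strict separation from the Gaussian curve was proved only for small $\delta$. The formula is variational rather than in closed form. It assumes random support and signs, and a filter that is constant over the window. The noisy error formula requires $\gamma>0$.

## Appendix A: Proofs of Lemmas 1 and 3

### A. Polynomial Words

Let

$$\mathbf X:=\begin{bmatrix}\mathbf0&\mathbf H^T\\ \mathbf H&\mathbf0\end{bmatrix},\qquad \mathbf Y:=\boldsymbol\Delta_0\mathbf X\boldsymbol\Delta_1\cdots\mathbf X\boldsymbol\Delta_k,$$

where the $\boldsymbol\Delta_i$ sample fixed step functions. The following count is in the style of [5].

An entry $Y(i,j)$ is a sum, with bounded coefficients, of terms $P^{-k/2}h(e_1)\cdots h(e_k)$ over paths from $i$ to $j$. A path is determined by its labels $e_1,\ldots,e_k$. Each label has at most $2P$ values, and the endpoints fix the alternating sum $e_1-e_2+\cdots$.

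To compute a moment, group equal labels. Every group must have at least two members. If there are $b$ groups and the endpoint equations have rank $r$, there are $O(P^{b-r})$ choices of labels.

For $i\ne j$, a solvable endpoint equation is nontrivial. Indeed, its right-hand side is nonzero when $k$ is even, and its coefficients sum to one when $k$ is odd. In $\mathrm EY(i,j)^4$, either $b\le2k-1$ and $r\ge1$, or all groups are pairs. In the latter case each label occurs in at most two of the four equations, so $r\ge2$. Hence $\mathrm EY(i,j)^4=O(P^{-2})$.

For $i=j$, only even $k$ contributes. A term in the variance has a label shared by two paths. Either $b\le k-1$, or all groups are pairs and $r\ge1$. The variance is therefore $O(1/P)$.

In the mean, only pairings that match odd steps with even steps survive. Each gives a bounded Riemann sum that converges at all but finitely many positions, with a limit independent of the input law. Thus $\mathbf Y$ has a deterministic profile in probability, and the fourth powers of its off-diagonal entries sum to $o(P)$ in probability.

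In particular, the spectral law of $\mathbf X$ converges with all moments to a law $\mu$, whose $2k$th moment is at most $C^kk!$. This law has exponential moments, so polynomials are dense in $L^r(\mu)$ for every finite $r$.

### B. Small Singular Values

The matrix $\mathbf X$ has at least $P-M$ zero eigenvalues. It will be shown that $\mu$ has no further mass at zero; see [23] for a related result on symmetric Toeplitz matrices. Since $\mu$ does not depend on the input law, assume Gaussian input.

Let $\mathbf T$ consist of the first $M$ columns of $\sqrt{P/M}\,\mathbf H$. Take half-sums and half-differences of diagonals $M$ apart, and split the main diagonal into two independent Gaussians. This writes $\mathbf T$ as the sum of independent circulant and skew-circulant matrices, each generated by independent $\mathcal N(0,1/(2M))$ variables.

Condition on the skew-circulant matrix and on the imaginary parts of the circulant eigenvalues. The real parts, one for each conjugate pair or self-conjugate frequency, are independent Gaussians of variance at least $1/4$. The determinant of $\mathbf T$ has degree two or one, respectively, in each of them. The monomial of maximal degrees has coefficient one.

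Since $\inf_{z\in\mathbb C}\mathrm E\log|g-z|>-\infty$, integrating these variables one at a time gives $\mathrm E\log|\det\mathbf T|\ge-CM$. Also $\mathrm E\|\mathbf T\|_F^2=M$. The expected number of singular values of $\mathbf T$ below $\varepsilon<1$ is thus at most $CM/\log(1/\varepsilon)$. Adding columns cannot decrease singular values, so

$$\mu(\{0\})=(1-\delta)/(1+\delta).$$

For every input satisfying (r1), it follows that $\operatorname{rank}\mathbf H/P\to\delta$. Moreover, the limiting fraction of nonzero eigenvalues of $\mathbf X$ in $[-\varepsilon,\varepsilon]$ vanishes as $\varepsilon\to0$.

### C. Regularity

Pass to a subsequence on which the limits above hold almost surely for all words with rational step functions. Let $\mathbf J$ project onto the first $P$ coordinates.

- The graph projection is $\varphi(\mathbf X)\mathbf J\varphi(\mathbf X)$ with $\varphi(x)=(1+x)/\sqrt{1+x^2}$.
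- The row-space projection is the upper left block of $\varphi(\mathbf X)$ with $\varphi(x)=1_{x\ne0}$.

In a word of $\mathcal A$, approximate each diagonal factor by a step function. Then approximate each $\varphi$ by a polynomial in $L^r(\mu)$ with $r$ large. Part B controls the discontinuity at zero. By Hölder's inequality for Schatten norms, every $\mathbf L\in\mathcal A$ is approximated by combinations $\mathbf Y$ of polynomial words, with $\limsup\|\mathbf L-\mathbf Y\|_F^2/P$ arbitrarily small.

Hence $\mathbf L$ has a profile, determined by $\delta$ and the profiles of its diagonal factors. Its off-diagonal part is flat because

$$L(i,j)^4\le16\,Y(i,j)^4+C\big(L(i,j)-Y(i,j)\big)^2.$$

This proves Lemma 1. ∎

### D. Leverage Near the Edge

Put $\mathbf B:=\mathbf H\mathbf H^T$, and let $\nu_k$ be the profile of $\mathbf H^T(\mathbf B-\mathbf I)^k\mathbf H$. Its expansion involves scaled row positions $n_0,\ldots,n_k\in[0,\delta]$, with $n_{k+1}=n_0$, and column positions $p_0=t,p_1,\ldots,p_k\in[0,1]$.

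By Part A, $\nu_k(t)$ is a sum over permutations $\pi$ of $\{0,\ldots,k\}$. Each contributes the volume, in the sense of normalized lattice counts, of the solutions of

$$p_{\pi(i)}-p_i=n_{\pi(i)}-n_{i+1},\qquad i=0,\ldots,k. \tag{16}$$

Subtracting $\mathbf I$ removes the permutations that fix an index $i\ge1$. In particular, $\nu_0=\delta$ and $\nu_1=\delta^2$, so $(\mathbf H^T\mathbf H)^2$ has profile $\delta+\delta^2$.

Suppose that $\pi$ has $c$ cycles besides the one containing $0$. Summing (16) around the cycles imposes $c$ independent constraints on the $n_i$. Each of those $c$ cycles has one free column position, with range $1-O(\delta)$. The contribution is therefore $O(\delta^{k+1-c})$. It depends on $t$ only through the requirement that the columns in the cycle of $0$ lie in $[0,1]$.

Up to $O(\delta^4)$, dependence on $t$ can thus arise only if the cycle of $0$ is a lone transposition, a lone three-cycle, or one of two transpositions. In all but two of these cases, (16) forces the columns of that cycle to equal $t$. For $t\le2\delta$ and $\delta<1/3$, the two exceptions are as follows.

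- For $k=2$, the reversed cycle has $p_1=t+n_2-n_0$ and $p_2=t+n_2-n_1$. Its volume is $I_2(t)=\int_0^\delta\min(t+n,\delta)^2\,dn$.
- For $k=3$, the permutation $(0\,2)(1\,3)$ has $p_2-t=n_2-n_1=n_3-n_0$. Its volume is $I_3(t)+O(\delta^4)$, where $I_3(t)=\int_{-\min(t,\delta)}^\delta(\delta-|s|)^2\,ds$.

The remainder $\boldsymbol\Pi-\sum_{k=0}^7\mathbf H^T(\mathbf I-\mathbf B)^k\mathbf H$ is positive semidefinite, with trace at most $\operatorname{tr}(\mathbf I-\mathbf B)^8$. The same count, now with at most four cycles, gives $\lim P^{-1}\operatorname{tr}(\mathbf I-\mathbf B)^8=O(\delta^5)$.

Consequently, when averaged over $[0,\delta]$ or $[\delta,2\delta]$, the profile $\ell$ equals a common constant plus $I_2-I_3+O(\delta^4)$. Direct integration gives

$$I_2(t)-I_3(t)=\begin{cases}\delta t^2-\tfrac23t^3,&0\le t\le\delta,\\ \delta^3/3,&\delta\le t\le2\delta.\end{cases}$$

The two averages are $\delta^3/6$ and $\delta^3/3$, which proves Lemma 3. ∎

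## Appendix B: Proof of Proposition 1

The proof has five stages. The first two construct an iteration with asymptotically Gaussian coordinates. The third describes $\mathcal K_{\mathcal V}$ by matrices. The fourth gives the upper bound in (9), and the fifth obtains the lower bound by duality.

Let $\boldsymbol\omega,\boldsymbol\omega'$ be independent standard Gaussian vectors, and put $\boldsymbol\omega^\theta:=\theta\boldsymbol\omega+\sqrt{1-\theta^2}\,\boldsymbol\omega'$. Three known facts about smooth Lipschitz functions will be used.

- The Poincaré inequalities are $\mathrm E|\varphi-\mathrm E\varphi|^k\le C\,\mathrm E\|\nabla\varphi\|_2^k$ for $k=2,4$.
- The covariance identity is

$$\operatorname{Cov}(\varphi(\boldsymbol\omega),\chi(\boldsymbol\omega^\theta))=\int_0^\theta\mathrm E\big[\nabla\varphi(\boldsymbol\omega)^T\nabla\chi(\boldsymbol\omega^{\vartheta})\big]\,d\vartheta. \tag{17}$$

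- The total variation distance from $\varphi(\boldsymbol\omega)$ to the Gaussian with the same mean and variance is at most [6, Th. 2.2]

$$2\sqrt5\,\big(\mathrm E\|\nabla\varphi\|_2^4\ \mathrm E\|\nabla^2\varphi\|_{\rm op}^4\big)^{1/4}\big/\operatorname{Var}\varphi. \tag{18}$$

### A. Products of Flat and Diagonal Matrices

Call a deterministic matrix *negligible* if its squared Frobenius norm is $o(d)$. Call a random diagonal matrix *tame* if it is bounded and its diagonal is a Lipschitz function of a standard Gaussian vector, uniformly in $d$. Call it *centered* if its mean is negligible. Products of tame matrices are tame.

**Lemma 4.** *Let $\mathbf A_0,\ldots,\mathbf A_k$ be deterministic and flat. Let $\mathbf Z_1,\ldots,\mathbf Z_k$ be tame and centered, and functions of the same Gaussian vector. Then*

*a) $\mathrm E[\mathbf Z_1\mathbf A_1\cdots\mathbf A_{k-1}\mathbf Z_k]$ is negligible for $k\ge1$;*

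*b) $\mathrm E\|\mathbf A_0\mathbf Z_1\mathbf A_1\cdots\mathbf Z_k\mathbf A_k\|_4^4=o(d)$ for $k\ge0$.*

*Proof:* Use induction on $k$. Part b) for $k=0$ and part a) for $k=1$ hold by assumption. In a product $\mathbf Y=\mathbf Y_1\mathbf Z_i\mathbf Y_2$, the contribution of $\mathbf Z_i$ to $\nabla Y(j,j')$ has squared norm at most

$$C\sum_lY_1(j,l)^2\,Y_2(l,j')^2. \tag{19}$$

For a), let $\mathbf R$ be the expectation in question, which is bounded. Put $\mathbf Y:=\mathbf A_1\mathbf Z_2\cdots\mathbf Z_k\mathbf R^T$. Then

$$\|\mathbf R\|_F^2=\mathrm E\operatorname{tr}(\mathbf Z_1\mathbf Y)\le o(d)+C\Big(d\sum_j\operatorname{Var}Y(j,j)\Big)^{1/2}.$$

By the Poincaré inequality and (19), the sum of variances is bounded by finitely many terms $C\,\mathrm E[\|\mathbf Y_1\|_4^2\|\mathbf Y_2\|_4^2]$. Each $\mathbf Y_1$ is a shorter word of type b), and $\|\mathbf Y_2\|_4^4\le Cd$. The sum is therefore $o(d)$.

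For b), the mean is bounded, and negligible by a). The entrywise square of $\mathbf Y_2$ has bounded row and column sums, and hence bounded operator norm. Squaring (19) and summing over $j,j'$ thus gives at most $C\|\mathbf Y_1\|_4^4$. The fourth-moment Poincaré inequality and the induction hypothesis finish the proof. ∎

### B. An Iteration With Gaussian Coordinates

Let $\mathbf A\in\mathcal A$ have zero diagonal and rows of norm at most one. Let $F_t(g,\xi)$ be piecewise constant in $t$, odd, and smooth with bounded first and second derivatives. Assume that

$$\mathrm E[gF_t]=0,\qquad \mathrm EF_t^2\le1. \tag{20}$$

Put $\sigma_j^2:=1-\sum_kA(j,k)^2\,\mathrm EF_{t_k}^2$ and $\boldsymbol\Sigma:=\operatorname{diag}(\sigma_j)$. With independent standard Gaussian vectors $\boldsymbol\zeta^r$, define

$$\mathbf g^0:=\boldsymbol\zeta^0,\qquad \eta_j^r:=F_{t_j}(g_j^r,\xi_j),\qquad \mathbf g^{r+1}:=\mathbf A\boldsymbol\eta^r+\boldsymbol\Sigma\boldsymbol\zeta^{r+1}. \tag{21}$$

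**Lemma 5.** *For every fixed $r$ and every interval of positions, the empirical law of $(g_j^r,\xi_j)$ over that interval converges in probability to the law of $(g,\xi)$. For fixed $r$, the entries $g_j^r$ and $\eta_j^r$ are uniformly sub-Gaussian.*

*Proof:* Let $\boldsymbol\omega$ collect $\boldsymbol\xi$ and the finitely many $\boldsymbol\zeta^i$ involved, and let $\boldsymbol\omega_j$ denote their $j$th entries. The iterates are odd Lipschitz functions of $\boldsymbol\omega$, so their entries have zero mean and are sub-Gaussian.

Let a bar denote evaluation at $\boldsymbol\omega^\theta$. The following claims are proved by induction on $r$, for every $\theta\in[0,1]$.

1. Outside a set of $o(d)$ indices $j$, the variables $\boldsymbol\omega_j,\bar{\boldsymbol\omega}_j$ and $g_j^i,\bar g_j^i$ with $i\le r$ are asymptotically jointly Gaussian.
2. Their covariances have profiles.
3. The covariance profile of $(g_j^i,\xi_j)$ is the identity.

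The case $r=0$ is immediate. Assume the claims for $r$. For $i\le r$, let $\mathbf D_i$ and $\mathbf E_i$ be the diagonal matrices of $\partial_gF$ and $\partial_\xi F$ at $(\mathbf g^i,\boldsymbol\xi)$. They are tame. Each $\mathbf D_i$ is centered, because $\mathrm E\,\partial_gF_t=\mathrm E[gF_t]=0$.

Set $\mathbf N_{i,l}:=\mathbf D_i\mathbf A\cdots\mathbf D_{l+1}\mathbf A$, with $\mathbf N_{i,i}:=\mathbf I$. The chain rule gives

$$\frac{\partial\boldsymbol\eta^i}{\partial\boldsymbol\xi}=\sum_{l\le i}\mathbf N_{i,l}\mathbf E_l,\qquad \frac{\partial\boldsymbol\eta^i}{\partial\boldsymbol\zeta^l}=\mathbf N_{i,l}\mathbf D_l\boldsymbol\Sigma\quad(l\le i), \tag{22}$$

where $\boldsymbol\Sigma$ is omitted for $l=0$.

*Gaussianity.* A second application of the chain rule bounds the operator norm of the Hessian of $(\mathbf A\boldsymbol\eta^i)_j$ by

$$C\sum_{l\le i}\max_k|(\mathbf A\mathbf N_{i,l})(j,k)|.$$

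By Lemma 4b, its fourth moment tends to zero outside $o(d)$ indices. Apply (18) to linear combinations of the variables in claim 1. Combinations with vanishing variance converge to zero, so claim 1 follows for $r+1$. Gaussian integration by parts, (22), and Lemma 4b also show that $(\mathbf A\boldsymbol\eta^i)_j$ is asymptotically uncorrelated with $\boldsymbol\omega_j$ and $\bar{\boldsymbol\omega}_j$ outside $o(d)$ indices.

*Covariances.* By (17) and (22), $\operatorname{Cov}(\boldsymbol\eta^i,\bar{\boldsymbol\eta}^{i'})$ is an integral of a finite sum of terms

$$\mathrm E[\mathbf N\mathbf Z\bar{\mathbf N}'^{\,T}]. \tag{23}$$

Here $\mathbf N,\mathbf N'$ are of the form $\mathbf N_{i,l}$, and $\mathbf Z$ is tame. By the induction hypothesis, $\boldsymbol\Delta:=\mathrm E\mathbf Z$ has a profile. Each term (23) is diagonal up to a negligible matrix, as follows.

- If both products are empty, the term is diagonal.
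- Otherwise, Lemma 4a shows that $\mathbf Z-\boldsymbol\Delta$ contributes negligibly.
- If exactly one product is empty, Lemma 4a disposes of $\boldsymbol\Delta$ as well.
- If neither is empty, write the central factor $\mathbf A\boldsymbol\Delta\mathbf A^T\in\mathcal A$ as a diagonal matrix $\boldsymbol\Delta'$ with a profile plus a flat matrix. The flat part contributes negligibly by Lemma 4a. The diagonal part gives a shorter term of the form (23), with middle factor $\mathbf D_{l+1}\boldsymbol\Delta'\bar{\mathbf D}_{l'+1}$. Its mean again has a profile, so the reduction can be repeated.

By dominated convergence, $\operatorname{Cov}(\boldsymbol\eta^i,\bar{\boldsymbol\eta}^{i'})$ has a negligible off-diagonal part. Its diagonal has a profile by the induction hypothesis. Multiplying by $\mathbf A$ and $\mathbf A^T$ gives claim 2 for $r+1$, and the choice of $\boldsymbol\Sigma$ gives claim 3.

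Finally, the empirical average of a Lipschitz test function is $O(d^{-1/2})$-Lipschitz in $\boldsymbol\omega$. It therefore concentrates around its mean. ∎

### C. Matrix Description of the Cone

Equip $\mathcal A$ with the semi-inner product $\langle\mathbf L,\mathbf L'\rangle:=\lim d^{-1}\operatorname{tr}(\mathbf L\mathbf L'^T)$. Let $\mathcal H$ be the resulting Hilbert space. Left multiplication by $\boldsymbol\Pi$ is an orthogonal projection on $\mathcal H$. Denote its range by $\mathcal H_{\mathcal V}$; its kernel is $\mathcal H_{\mathcal V^\perp}$.

For $\mathbf L\in\mathcal A$, let $m_L$ be its profile and $s_L$ the profile of the row norms of its off-diagonal part. Both maps are 1-Lipschitz into $L^2$, so they extend to $\mathcal H$. Put $q_L:=m_L^2+s_L^2$.

Functions in $L^2$ embed in $\mathcal H$ as diagonal elements. Bounded functions act on the left, with $\|wL\|^2=\int w^2q_L$. Inequality (6) extends to $\mathcal H_{\mathcal V}$ by Fatou's lemma.

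**Lemma 6.** *For $U\in\mathcal O$, put $m:=\sqrt{q-a^2}$. Then $U\in\mathcal K_{\mathcal V}$ if and only if some $L\in\mathcal H_{\mathcal V}$ satisfies $m_L\ge m$ and $s_L\le a$. One may take $m_L=m$.*

*Proof:* Sufficiency follows from (6). For necessity, rewrite (7) as $\int wm^2/\ell_w\le\int wq$.

If $\boldsymbol\Delta$ is a bounded diagonal sequence with profile $b$, then $L=\mathbf G_w\boldsymbol\Delta$ has $m_L=b\ell_w/w$ and $\int wq_L=\int b^2\ell_w/w$. Truncations of $b=wm/\ell_w$ therefore give a Cauchy sequence in $\mathcal H_{\mathcal V}$. Its limit satisfies

$$m_L=m,\qquad \int wq_L=\int wm^2/\ell_w\le\int wq. \tag{24}$$

Consider the set

$$\mathcal Q:=\{q'\in L^1:\ q'\ge q_L\text{ for some }L\in\mathcal H_{\mathcal V}\text{ with }m_L=m\}.$$

It is nonempty and convex. It is also closed. Along a convergent sequence in $\mathcal Q$, the associated elements $L$ are bounded and have a weak limit point, and $L\mapsto\int_Eq_L$ is weakly lower semicontinuous for every measurable $E$.

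If $q\notin\mathcal Q$, separation gives a bounded $w\ge0$ with $\int wq<\inf_{q'\in\mathcal Q}\int wq'$. This remains true after adding a small positive constant to $w$, which contradicts (24). Thus $q\in\mathcal Q$, as required. ∎

Since $m_L$ and $a$ are linear while $s_L$ and $m$ are convex, Lemma 6 shows that $\mathcal K_{\mathcal V}$ is a convex cone. Fatou's lemma applied to (7) shows that it is closed.

Convexity and (8) imply

$$|f_t(u;\xi)-f_t(u';\xi)|\le C(1+|u|+|u'|+|\xi|)\,|u-u'|. \tag{25}$$

Hence $\Phi(U):=\int\mathrm Ef_t(U_t;\xi)$ is continuous, convex, and coercive on $\mathcal O$. Its minimum $\Phi^\star$ over $\mathcal K_{\mathcal V}$ is attained.

### D. Upper Bound

Write a minimizer as $U_t=a(t)g+m(t)F_t$, with $F$ odd and satisfying (20). Take $L$ from Lemma 6 with $m_L=m$, and make three approximations.

- Approximate $L$ by $\tilde{\mathbf L}\in\boldsymbol\Pi\mathcal A$, with diagonal part $\mathbf M$.
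- Approximate $a$ in $L^2$ by a positive step function $a_0$. Let $\mathbf S$ be diagonal, with $j$th entry the larger of $a_0(t_j)$ and the norm of row $j$ of $\tilde{\mathbf L}-\mathbf M$.
- Approximate $F$ by a function $\tilde F$ meeting the assumptions of Part B. To do so, use smooth compactly supported functions that are piecewise constant in $t$, take odd parts, subtract multiples of $g$, and rescale.

Let $\tilde a$ and $\tilde m$ be the profiles of $\mathbf S$ and $\mathbf M$. Because $s_L\le a$, the function $\tilde U:=\tilde ag+\tilde m\tilde F$ can be made arbitrarily close to $U$.

Run (21) with $\tilde F$ and $\mathbf A:=\mathbf S^{-1}(\tilde{\mathbf L}-\mathbf M)$. Define

$$\mathbf u^r:=\mathbf S\mathbf g^r+\mathbf M\boldsymbol\eta^r,\qquad \mathbf u:=\frac1T\sum_{r=0}^{T-1}\tilde{\mathbf L}\boldsymbol\eta^r\in\mathcal V.$$

By Lemma 5, the normalized cost of each $\mathbf u^r$ converges in probability to $\Phi(\tilde U)$. Moreover, (21) gives the telescoping identity

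$$\mathbf u=\frac1T\sum_{r=1}^T\mathbf u^r+\frac1T\mathbf M(\boldsymbol\eta^0-\boldsymbol\eta^T)-\frac1T\mathbf S\boldsymbol\Sigma\sum_{r=1}^T\boldsymbol\zeta^r.$$

By convexity, the cost of the first term is at most the average cost of the $\mathbf u^r$. The remaining terms have expected squared norm at most $d(C/T+o(1))$, with $C$ independent of $T$. By (25), their expected effect on the normalized cost is at most $C/\sqrt T+o(1)$.

Let $d\to\infty$, then $T\to\infty$, and finally $\tilde U\to U$. For every $\varepsilon>0$, the left-hand side of (9) is at most $\Phi^\star+\varepsilon$ with probability tending to one. The same construction applies to any element of $\mathcal K_{\mathcal V}$ in place of the minimizer.

### E. Lower Bound

The convex conjugates $f_t^*(\cdot\,;\xi)$ satisfy the same assumptions as $f_t$. By the symmetry in (8), the conjugate of $\Phi$ on $\mathcal O$ is $Z\mapsto\int\mathrm Ef_t^*(Z_t;\xi)$. Fenchel duality for a continuous convex function on a convex cone [12] therefore provides $Z\in\mathcal O$ with

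$$\int\mathrm Ef_t^*(Z_t;\xi)=-\Phi^\star,\qquad \int\mathrm E[Z_tU_t]\ge0\quad\text{for all }U\in\mathcal K_{\mathcal V}. \tag{26}$$

It remains to show that $Z\in\mathcal K_{\mathcal V^\perp}$. Write $Z=a'g+m'F'$, where $m'\ge0$ and $F'_t$ is odd, of unit norm, and orthogonal to $g$.

For $L\in\mathcal H_{\mathcal V}$ and any $a\ge s_L$ in $L^2$, (6) shows that $ag-|m_L|F'$ lies in $\mathcal K_{\mathcal V}$. Substituting it in (26), first with $L=0$ and then with $a=s_L$, gives $a'\ge0$ and

$$\int m'm_L\le\int a's_L\qquad\text{for all }L\in\mathcal H_{\mathcal V}.$$

The right-hand side is a continuous seminorm on $\mathcal H$. By the Hahn–Banach and Riesz theorems, there is $R\in\mathcal H$ such that

$$\langle R,L\rangle=\int m'm_L\ \text{ on }\mathcal H_{\mathcal V},\qquad |\langle R,L\rangle|\le\int a's_L\ \text{ on }\mathcal H.$$

Testing with diagonal $L$ gives $m_R=0$. Testing with $L=1_ER$ for measurable sets $E$ then gives $s_R\le a'$.

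The element $L':=m'-R$ is orthogonal to $\mathcal H_{\mathcal V}$, with $m_{L'}=m'$ and $s_{L'}\le a'$. Lemma 6 yields $Z\in\mathcal K_{\mathcal V^\perp}$.

Apply Part D to $\mathcal V^\perp$, $f^*$, and $Z$. With probability tending to one, some $\mathbf z\in\mathcal V^\perp$ has normalized conjugate cost at most $-\Phi^\star+\varepsilon$. For every $\mathbf u\in\mathcal V$,

$$\frac1d\sum_jf_{t_j}(u_j;\xi_j)\ge\frac{\mathbf u^T\mathbf z}d-\frac1d\sum_jf_{t_j}^*(z_j;\xi_j)\ge\Phi^\star-\varepsilon.$$

Together with Part D, this proves (9). ∎
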